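# Safe Sample Screening on Shuffled Data: Exact Support Vector Machines in an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe sample screening removes training samples of a support vector machine (SVM) without changing its solution, but the existing rules do not guarantee that any sample is removed. We give a screening procedure that makes progress on every data set. Suppose that $n$ arbitrary samples in a fixed dimension $d$ are shuffled once and then read sequentially with $M$ words of memory, where $\mathrm{polylog}\,n\le M\le n$. With probability $1-o(1)$, the procedure finds the exact soft-margin solution in $O(\log n/\log M)$ passes. The bound does not depend on the regularization parameter, the margin or the bit length of the data. The earlier technique with this independence, prune and search, takes on the order of $(\log n/\log M)^d$ passes. We prove that our bound is optimal for every $d\ge2$. For the hard-margin SVM, we show that $d+1$ passes suffice for every $n$.

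## I. Introduction

A soft-margin SVM is determined by the samples that lie exactly on its margin, together with one sum over the samples that violate the margin. If these groups were known, a single scan would reduce training to a small problem.

Ogawa, Suzuki, Suzumura and Takeuchi [1] showed that some samples can be assigned to their groups before training. Their *safe sample screening* builds a region containing the optimum from a *reference solution*, and removes each sample whose margin hyperplane misses the region. The success of the method depends on the reference solution, and they leave a better choice of it as future work. Behind this lies a basic question: how many scans are needed to reduce an arbitrary large training set, without loss, to a problem that fits in memory?

In this paper we answer the question, in every fixed dimension, for data stored in random order. With $M$ words of memory, the number of passes is
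$$\Theta(\log n/\log M).$$
Nothing is assumed about the samples themselves. They may be degenerate, and their scales may differ arbitrarily.

Two approaches were available before. Cutting-plane methods need more passes as the bit length of the data grows. Prune and search avoids this, but it nests $d$ searches and raises $\log n/\log M$ to the power $d$. We remove the dimension from the exponent. The constant factor is exponential in $d\log d$, so this is a result about complexity and not a practical solver.

The method has two parts. The first is a test that, in a constant number of passes, lists samples that a given reference solution puts on the wrong side of the margin. The second chooses the reference solutions from random intersections of margin hyperplanes, so that all levels of the nested search advance together.

Section II states the problem. Section III develops the test. Section IV gives the full procedure, the upper bounds and the related work. Section V gives the lower bound, and Section VI concludes. All proofs are in the Appendix.

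**Notation.** We write $[x]_+=\max\{x,0\}$ and $\log=\log_2$. Except in Theorem 9, $d$ is fixed, constants may depend on $d$, and $n$ is sufficiently large.

## II. Support vector machine

We minimize
$$P(w)=\tfrac12\|w\|^2+\sum_{i=1}^n[r_i(w)]_+,\qquad r_i(w)=b_i-a_i^\top w, \tag{1}$$
over $w\in\mathbb R^d$, where $a_i\neq0$. The standard SVM has $a_i=Cy_ix_i$ and $b_i=C$. Instance weights are also covered.

Let $w^*$ be the minimizer and $P^*$ its value. Let $\mathcal R,\mathcal E,\mathcal L$ be the sets of samples for which $r_i(w^*)$ is negative, zero and positive, respectively. The optimality condition is that some $\alpha\in[0,1]^n$ satisfies
$$w^*=\sum_i\alpha_ia_i,\qquad \alpha_i=0\text{ on }\mathcal R,\qquad \alpha_i=1\text{ on }\mathcal L. \tag{2}$$
For every such $\alpha$ and every $w$,
$$\tfrac12\|w\|^2+\sum_i\alpha_ir_i(w)=P^*+\tfrac12\|w-w^*\|^2. \tag{3}$$

Let $H_i=\{r_i=0\}$. A *face* is a maximal set of points with the same sign vector $(\operatorname{sign}r_i)_i$. A *flat* is a nonempty intersection of some of the $H_i$, or $\mathbb R^d$ itself. The next lemma lets us aim at an open face, even for degenerate data.

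**Lemma 1 (Target face).** *There are an $\alpha$ satisfying (2) and an open face $\Gamma$ whose closure contains $w^*$, such that $\alpha_i\ge\frac12$ if $r_i>0$ on $\Gamma$, and $\alpha_i\le\frac12$ if $r_i<0$ on $\Gamma$.*

We fix this $\alpha$ and $\Gamma$ from now on.

The samples are put in a uniformly random order once, and every *pass* reads them in that order. A word of memory holds one number. Our procedures use arithmetic, comparisons and coin flips. For $L$-bit fixed-point data, words of $O(L+\log n)$ bits suffice.

## III. Safe Sample Screening with Guaranteed Progress

### A. Basic idea

A *safe region* is an open convex set $\Theta\supseteq\Gamma$. Its closure contains $w^*$. If $H_i$ misses $\Theta$, the loss of sample $i$ is affine on that closure, and the sample can be merged into one linear term.

Sample $i$ *crosses* a flat $A$ in $\Theta$ if $H_i$ meets $A\cap\Theta$ and does not contain $A$. The *degree* of $A$ is the number of such samples. In particular, the degree of $\mathbb R^d$ is the number of samples that are not yet screened. We repeat two steps.

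**(Step 1)** Sample some flats that meet $\Theta$.

**(Step 2)** Shrink $\Theta$ until it misses every sampled flat of small degree.

Subgradient cuts do not suffice for Step 2, since they can trim a flat indefinitely without excluding it. We construct cuts that exclude whole faces.

Until §IV-B we also allow *draws*, which return independent, uniformly random samples. Passes are used only for tasks that do not depend on the order: sums, collecting a specified set, and weighted random selection with fresh coins.

### B. Reference Test

Let $\tilde w$ be any reference solution. Put $u_i=-r_i$ if $r_i(\tilde w)>0$, and $u_i=r_i$ otherwise. Then $u_i(\tilde w)\le0$ and
$$P=G+\sum_i[u_i]_+,\qquad G(w)=\tfrac12\|w\|^2+\sum_{i:\,r_i(\tilde w)>0}r_i(w).$$
We call sample $i$ *misjudged* if $u_i>0$ on $\Gamma$, and *confirmed* otherwise.

A solution of constant relative accuracy exposes misjudged samples, even when some samples are ignored.

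**Lemma 2 (Trimmed gap).** *There are numbers $q_i\ge0$ with $\sum_iq_i\le d+1$ and the following property. Let $0<\delta\le\frac14$, let $\mathcal T$ satisfy $\sum_{i\in\mathcal T}q_i\le\delta$, and for a point $w$ put $\varphi=\sum_{i\notin\mathcal T}[u_i(w)]_+$. Suppose that*
$$G(w)+(1-2\delta)\varphi\le P^*. \tag{4}$$
*Then the confirmed samples contribute at most $16\delta\varphi$ to $\varphi$. If $\varphi=0$, then $w=w^*$.*

The $q_i$ are unknown and serve only to measure progress. We obtain points satisfying (4) by solving small, reweighted SVMs.

**Lemma 3 (Reference Test).** *Fix $\varepsilon\in(0,1)$, and let $2\le\kappa\le n$ be a power of two. For any $\tilde w$, there is a procedure that, with probability at least $1-n^{-3}$, returns either*

- *the solution $w^*$, or*
- *a nonempty list $\Lambda$ of $O(\log n)$ samples, at most an $\varepsilon$ fraction of which are confirmed.*

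*It uses $O(1)$ passes, $O(\kappa\log^5n)$ draws in $O(1)$ batches, and memory polynomial in $n/\kappa$ and $\log n$. Given the data set and $\tilde w$, its state is always described by $O(\log^6n)$ bits.*

### C. Intersection of Reference Tests

Set $\varepsilon=1/(5(d+1)^2)$. For a list $\Lambda$, let $f_\Lambda(w)$ be the fraction of its entries with $u_i(w)\le0$, and define the *cut*
$$\Theta(\Lambda)=\operatorname{conv}\{w:f_\Lambda(w)\le\varepsilon\}.$$
If the test succeeds, this is a safe region. It is stored as a list of signed samples. Its closure is a polyhedron in fixed dimension, so computations with cuts take polynomial time.

Let $m\ge\log^{2d+4}n$ be an integer, which will be a small power of $M$. Put $\ell_0=100d$.

**Lemma 4 (Elimination).** *Suppose we are given a safe region $\Theta$, stored as an intersection of cuts, and at most $m^3$ flats. After one pass, we can choose $m^{O(1)}$ reference solutions and test them in parallel, with the following result. If all tests succeed, we obtain either $w^*$, or $O(\log n)$ cuts whose intersection with $\Theta$ misses every given flat of degree at most $m^{\ell_0}$.*

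## IV. Safe Sample Screening on Shuffled Data

### A. How to obtain reference solutions

It remains to choose the flats. Let $\Theta_0=\mathbb R^d\supseteq\Theta_1\supseteq\cdots$ be the regions in successive rounds, and let $\deg_t$ denote degree in $\Theta_t$. Put
$$h=\lceil\log_mn\rceil,\qquad\gamma=1/(4d),\qquad D_k=(160d)^k.$$

A *source* is a procedure that makes draws and then outputs a flat or fails. The root source outputs $\mathbb R^d$ without any draw. The *refinement* $\pi[t,j]$ of a source $\pi$ works as follows.

1. Run $\pi$ until it outputs a flat $A$ that meets $\Theta_t$.
2. Make $\lceil n/m^j\rceil$ draws. Let $i$ be the first of them that crosses $A$ in $\Theta_t$, if there is one.
3. Make $m\lceil n/m^j\rceil$ further draws. If $i$ exists and at most $4m$ of these cross $A$ in $\Theta_t$, output $A\cap H_i$. Otherwise fail.

If $\deg_t(A)>m^{j+1}$, the count in item 3 has mean at least $m^2$, so $A$ passes with probability at most $e^{-m}$. Fewer than $n$ draws will be made in total. At a cost of $ne^{-m}$ in probability, we therefore analyze the idealized sources that always fail on such an $A$. Every output of $\pi[t,j]$ then has $\deg_t\le m^{j+1}$.

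**Algorithm 1.** For $t=0,1,\dots,D_dh-1$:

1. List all sources obtained from the root by at most $d$ refinements $[t',j]$ with $t'\le t$ and $1\le j\le h+d$. There are $O(\log^{2d}n)\le m$ of them.
2. For each source, repeat the following $m^2$ times: run it until it outputs a flat meeting $\Theta_t$, giving up after $n/m^{10}$ draws.
3. Apply Lemma 4 to the flats found. Stop if it returns $w^*$. Otherwise let $\Theta_{t+1}$ be the new region.

Let $c(\pi)$ be the expected number of draws in one run of $\pi$. Let $\lambda_t(\pi)$ be the probability that a run outputs a flat meeting $\Theta_t$. Let $\tau_t(\pi,j)$ be the probability that it outputs a flat with $\deg_t>m^j$. Both probabilities are nonincreasing in $t$.

**Lemma 5 (One round).** *With probability $1-O(1/n)$, all tests succeed, and in every round $t$ in which the algorithm does not stop, each listed source with $c(\pi)\le\lambda_t(\pi)\,n/(2m^{10})$ satisfies*
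$$\lambda_{t+1}(\pi)\le\tau_t(\pi,\ell_0)+\lambda_t(\pi)/m. \tag{5}$$

This controls only flats of small degree. A flat of large degree is handled through its refinements, which are cheap to sample because its crossing samples are drawn often. Since all degree scales are treated at the same time, each dimension costs only a constant factor.

**Lemma 6 (Decay).** *Assume the event of Lemma 5. Let $\pi$ be a source of $k$-dimensional flats that is listed in round $s$, and let $\ell$ be an integer with $\ell_0\le\ell\le h+d-k$. Suppose that all outputs of $\pi$ have $\deg_s\le m^\ell$, and that $c(\pi)\le n\,m^{-(2k+2)\gamma\ell}$. If the algorithm constructs $\Theta_{s+D_k\ell}$, then*
$$\lambda_{s+D_k\ell}(\pi)\le m^{-\gamma\ell}.$$

### B. How to obtain the draws

We answer the $t$-th draw with the $t$-th sample of the shuffled file. A batch of draws then costs one pass. These draws are without replacement, but a procedure that remembers little about them cannot detect this. We use a version of the streaming switching lemma [2]–[4].

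**Lemma 7 (Switching).** *A randomized machine reads $Q\le n/2$ elements of $\{1,\dots,n\}$ and keeps at most $S_t$ bits after the $t$-th one. The laws of its final state under sampling with and without replacement differ in total variation by at most*
$$\Big(\frac1n\sum_{t<Q}\big(S_t+\ln(n+1)\big)\Big)^{1/2}.$$

### C. Computational complexity

**Theorem 8 (Soft margin).** *For every $d$ there is a constant $c_d$ such that the following holds for $(\log n)^{c_d}\le M\le n$. On every shuffled data set, the exact minimizer of (1) can be computed with $M$ words of memory in $O(\log n/\log M)$ passes, with probability $1-O(1/\log n)$.*

One further pass assigns every sample to $\mathcal R$, $\mathcal E$ or $\mathcal L$. If the samples on the margin of the returned solution fit in memory, that pass also checks (2) exactly.

The theorem extends to least absolute deviations and quantile regression on $L$-bit data. Each loss is a sum of two hinge terms, and a draw picks one of the two at random. Multiplying all losses by a large enough factor makes $w^*$ a solution of the unregularized problem [5]. By Cramer's rule a factor $2^{O(L+\log n)}$ suffices, and it does not affect the number of passes.

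The hard-margin SVM minimizes $\frac12\|w\|^2$ subject to $r_i(w)\le0$ for all $i$. Here the dependence on $n$ disappears.

**Theorem 9 (Hard margin).** *For all $d$, a feasible hard-margin SVM on shuffled data can be solved exactly with $\mathrm{poly}(d,\log n)$ words in $d+1$ passes, with probability $1-O(1/\log n)$.*

**Table I.** Passes for exact training with $M$ words and fixed $d$.

| Method | Margin | Order | Passes |
|---|---|---|---|
| Ellipsoid method [6] | soft | any | grows with the bit length |
| Prune and search [7]–[10] | soft | any | $O((\log n/\log M)^d)$ |
| Theorems 8 and 10 | soft | shuffled | $\Theta(\log n/\log M)$ for $d\ge2$ |
| Reweighting [11], [12] | hard | any | $O(\log n/\log M)$ |
| Theorem 9 | hard | shuffled | at most $d+1$ |

### D. Relation with existing approaches

Safe screening began with feature elimination [13]. The sample rules in [1], [14], [15] use a nearby solution or a duality gap, and their effect depends on how far the samples are from the margin.

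The closest algorithmic work is that of Assadi, Karpov and Zhang [12], who turn Clarkson's method [11] into a streaming algorithm. They note that it is not effective for the soft margin, whose combinatorial dimension grows with $n$. Prune and search does handle sums of piecewise linear losses [7]–[9]. Chan and Chen [10] developed its streaming form for linear programming, and the entry in Table I is the direct adaptation to (1). Streaming SVM algorithms with additive error appear in [16]. Strongly polynomial linear programming [17] bounds arithmetic operations and does not address our pass model.

The study of exact selection in random order goes back to Munro and Paterson [18]. With polylogarithmic memory, $O(\log\log n)$ passes suffice for the median [19]. Theorem 10 shows that the SVM admits no such bound.

Several of our tools have earlier sources:

- Lemma 2 combines reduced-cost fixing [20] with the Auerbach-basis sensitivities used in $\ell_1$ sampling [21].
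- Lemma 3 and Theorem 9 use Clarkson's reweighting, implemented as in boosting by filtering [22].
- Querying central points is standard in learning halfspaces [23].
- Refinements resemble Knuth's random descents [24], and sharing queries among many searches follows Cole [25].
- The lower bound uses pointer chasing [26] under a random partition of the input [27].

## V. Lower Bound

The following bound holds for all algorithms, with unlimited computation between samples.

**Theorem 10.** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$ and $S\ge\log n$. Suppose a randomized algorithm with $S$ bits of memory computes $w^*$ with probability at least $2/3$ on every shuffled standard SVM instance with $n$ samples and $O(\log n)$-bit entries. Then it makes at least $c\log n/\log S$ passes.*

Taking $S=O(M\log n)$ shows that Theorem 8 is optimal up to a factor depending on $d$. The bound also applies to any screening procedure that leaves only $M$ distinct samples, since one more pass then yields $w^*$.

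## VI. Conclusion

On shuffled data in fixed dimension, reference solutions can always be chosen so that screening reaches the exact SVM in $\Theta(\log n/\log M)$ passes, however badly the problem is conditioned. Under a hard margin, the number of passes does not depend on $n$ at all. We have not determined the best dependence on $d$ in Theorem 8.

## Appendix: Proofs

### Proof of Lemma 1

Among the vectors satisfying (2), take the one minimizing $\sum_{i\in\mathcal E}(\alpha_i-\frac12)^2$. The Lagrange conditions give a vector $v$ such that, for $i\in\mathcal E$, the number $\alpha_i-\frac12$ is $a_i^\top v$ truncated to $[-\frac12,\frac12]$.

Choose $v'$ with all $a_i^\top v'\ne0$, so close to $v$ that every nonzero $a_i^\top v$ keeps its sign. For all small $\eta>0$, the points $w^*-\eta v'$ lie in one open face $\Gamma$. On this face, $r_i$ has the sign of $a_i^\top v'$ if $i\in\mathcal E$, and the sign of $r_i(w^*)$ otherwise. ∎

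### Proof of Lemma 2

Put $\beta_i=1-\alpha_i$ if $u_i=-r_i$, and $\beta_i=\alpha_i$ otherwise. By (3),
$$G(w)+\sum_i\beta_iu_i(w)=P^*+\tfrac12\|w-w^*\|^2.$$
By Lemma 1, confirmed samples have $\beta_i\le\frac12$.

The vectors $(\beta_iu_i(w))_i$ span a subspace of dimension at most $d+1$. Take an Auerbach basis $v^1,v^2,\dots$ of it for the $\ell_1$ norm. Thus $\|v^j\|_1=1$, and the coefficients of any $v$ in this basis are at most $\|v\|_1$ in absolute value. With $q_i=\sum_j|v_i^j|$, we have $\sum_iq_i\le d+1$ and
$$\beta_i|u_i(w)|\le q_i\sum_j\beta_j|u_j(w)|.$$

Evaluate everything at $w$, and let $\Delta=\sum_{i\notin\mathcal T}([u_i]_+-\beta_iu_i)$. Each summand is nonnegative, and $\sum_{i\notin\mathcal T}\beta_i|u_i|\le\varphi+\Delta$. Hence
$$\sum_{i\in\mathcal T}\beta_i|u_i|\le\frac{\delta}{1-\delta}(\varphi+\Delta)\le2\delta(\varphi+\Delta).$$
Together with (4), this gives
$$P^*+2\delta\varphi\ge G+\varphi\ge P^*+\tfrac12\|w-w^*\|^2+\Delta-2\delta(\varphi+\Delta).$$
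Therefore $\|w-w^*\|^2+\Delta\le8\delta\varphi$. A confirmed sample outside $\mathcal T$ contributes at least $\frac12[u_i]_+$ to $\Delta$, and both claims follow. ∎

### Proof of Lemma 3

*Procedure.* Put $\delta=\varepsilon/20$, and compute $G$ in one pass. We perform $J=\lceil4(d+1)/\delta^2\rceil$ blocks of $\lceil\log n\rceil$ steps. Let $T$ be the total number of steps.

Every sample starts in a *pool* with weight $p_i=1$. It *retires* from the pool when its weight reaches $\kappa$. After each block, one pass collects the retired samples into a stored set $\mathcal Z$.

A *trial* makes $s\kappa$ draws, where $s=\Theta(\log^3n)$. It accepts a drawn pool sample with probability $p_i/\kappa$. It then minimizes
$$G(w)+(1-\delta)\Big(\hat\varphi(w)+\sum_{i\in\mathcal Z}[u_i(w)]_+\Big),\qquad\hat\varphi(w)=\frac ns\sum_{i\text{ accepted}}\frac{[u_i(w)]_+}{p_i}. \tag{6}$$

Step $t$ runs $\lceil6\ln n/\delta\rceil$ trials and keeps the one with the smallest minimum. Let $w_t$ be its minimizer. Let $\theta_t$ be the least $\theta\ge0$ for which at most $s/(2T)$ of its accepted samples satisfy $u_i(w_t)>\theta p_i$. The step doubles the weights in
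$$\mathcal V_t=\{i\text{ in the pool}:u_i(w_t)>\theta_tp_i\}.$$
Weights are recomputed from the stored pairs $(w_t,\theta_t)$ whenever a sample is read.

*Sampling error.* For any $w$ and $\theta$, let $F(w,\theta)$ be $1/n$ times the total weight of the pool samples with $u_i(w)>\theta p_i$. Let $\hat F(w,\theta)$ be $1/s$ times the number of accepted samples with this property.

Suppose the total weight is at most $2n$. Then $s\hat F$ is binomial with mean $sF\le2s$. The pairs $(w,\theta)$ define only $n^{O(1)}$ sets. For a large enough constant in $s$, Chernoff's bound shows that, with probability $1-n^{-6}$, a trial accepts at most $4s$ samples and satisfies
$$|F-\hat F|\le\delta/(2T)\quad\text{for all }w,\theta.$$
So $\mathcal V_t$ has weight at most $n/T$. By induction, the total weight stays at most $2n$, and at most $2n/\kappa$ samples retire. We abort if any of these size bounds is exceeded.

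*Each step satisfies (4).* The mean of $\hat\varphi(w^*)$ is the sum of $[u_i(w^*)]_+$ over the pool. By Markov's inequality, the minimum of (6) is at most $P^*$ with probability at least $\delta$. For the kept trial this holds with probability at least $1-n^{-6}$.

For $0\le\theta<\theta_t$ we have $\hat F(w_t,\theta)>1/(2T)$, and hence $F\le(1+\delta)\hat F$. It follows that
$$\sum_{i\in\text{pool}\setminus\mathcal V_t}[u_i(w_t)]_+\le n\int_0^{\theta_t}F(w_t,\theta)\,d\theta\le(1+\delta)\hat\varphi(w_t).$$
Let $\mathcal T_t$ consist of $\mathcal V_t$ and the samples that have retired but are not yet in $\mathcal Z$. Let $\varphi_t=\sum_{i\notin\mathcal T_t}[u_i(w_t)]_+$. Since $(1-2\delta)(1+\delta)\le1-\delta$, inequality (4) holds for $w_t$ and $\mathcal T_t$.

*Most steps are good.* Write $q(\cdot)$ for the sum of the $q_i$ over a set, and call step $t$ *bad* if $q(\mathcal T_t)>\delta$. Each weight is doubled at most $\log n$ times, so $q(\mathcal V_t)>\delta/2$ in at most $2(d+1)\log n/\delta$ steps. Each sample retires at most once, so at most $2(d+1)/\delta$ blocks retire a set with $q>\delta/2$. Thus at most $\delta T$ steps are bad.

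*Output.* A last pass computes all $\varphi_t$ and $P(w_t)$. For each $t$ with $\varphi_t>0$, it also independently selects one $i\notin\mathcal T_t$, with probability $[u_i(w_t)]_+/\varphi_t$.

If $\varphi_t=0$ for more than $\delta T$ steps, one of them is good. By Lemma 2 the best $w_t$ is then $w^*$, and we return it.

Otherwise we return the selected samples, of which there are at least $(1-\delta)T$. By Lemma 2, the expected number of confirmed entries is at most $17\delta T$. By Hoeffding's inequality, the number exceeds $18\delta T$ with probability at most $e^{-2\delta^2T}\le n^{-8}$. Finally, $18\delta/(1-\delta)\le\varepsilon$.

There are $O(\log^2n)$ trials, which gives the bound on draws. Given the data set, the state is determined by counters and by the indices of the $O(\log^5n)$ accepted or selected samples. ∎

### Proof of Lemma 4

In one pass, collect the crossing samples of each given flat $A$, abandoning $A$ if there are more than $m^{\ell_0}$. Every other sample has constant sign on the convex set $A\cap\Theta$. We can therefore choose one point from each face that meets $A\cap\Theta$. Together these points form a set $X$ of size $m^{O(1)}$.

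We use two standard facts [28], [29].

- There is a constant $k=k(d)$ such that every nonempty finite set in $\mathbb R^d$ has a multiset of $k$ of its points approximating its fraction in every closed halfspace to within $1/(2(d+1))$.
- Every finite multiset has a *centerpoint*: each closed halfspace containing this point contains at least a $1/(d+1)$ fraction of the multiset.

Run the Reference Test at a centerpoint of each of the at most $|X|^k$ multisets of $k$ points of $X$. Suppose that all tests return lists.

Let $X'\subseteq X$ be nonempty. By the two facts, there is a tested $\tilde w$ for which each halfspace $\{u_i\le0\}$ contains at least a $1/(2(d+1))$ fraction of $X'$. For its list $\Lambda$, the average of $f_\Lambda$ over $X'$ is at least $1/(2(d+1))$. Hence
$$f_\Lambda\ge\frac1{4(d+1)}>(d+1)\varepsilon$$
on at least a $1/(4(d+1))$ fraction of $X'$.

By Carathéodory's theorem, a point of $\Theta(\Lambda)$ is a convex combination of $d+1$ points with $f_\Lambda\le\varepsilon$. Thus $f_\Lambda\le(d+1)\varepsilon$ on $\Theta(\Lambda)$. Since $f_\Lambda$ is constant on faces, this cut excludes the entire faces of a constant fraction of $X'$.

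Start from $X'=X$ and repeat on the remaining points. This selects $O(\log|X|)=O(\log n)$ cuts that exclude all the faces, with no further pass. ∎

### Proof of Lemma 5

We will choose $m$ so that at most $n$ tests are run. They all succeed with probability at least $1-n^{-2}$.

The number of draws in a run of a source is independent of its output. This follows by induction on refinements: item 1 is rejection sampling, and items 2 and 3 make a fixed number of draws.

Condition on the history before round $t$, and assume $\lambda_t>0$, since otherwise (5) is trivial. Finding a flat that meets $\Theta_t$ takes $c(\pi)/\lambda_t$ draws in expectation. By Markov's inequality, each of the $m^2$ repetitions finds one with probability at least $\frac12$. By the independence above, this flat has the law of $\pi$ conditioned on meeting $\Theta_t$.

The next region adds $O(\log n)$ lists of $O(\log n)$ signed indices, so it has $\exp(O(\log^3n))$ possible values. Fix a value $\Theta'$ for which
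$$\Pr_{A\sim\pi}\big[\deg_t(A)\le m^{\ell_0},\ A\cap\Theta'\ne\emptyset\big]>\lambda_t/m.$$
With probability at least $1-e^{-m/2}$, some repetition finds such a flat. Then $\Theta_{t+1}\ne\Theta'$ by Lemma 4. Since $m\ge\log^6n$, a union bound over $\Theta'$, the sources and the rounds proves (5). ∎

### Proof of Lemma 6

We use induction on $k$ and omit $\pi$ from the notation. Suppose the conclusion fails. Then $\lambda_t>m^{-\gamma\ell}$ for $s\le t\le s+D_k\ell$, so
$$c(\pi)/\lambda_t\le n\,m^{-(2k+1)\gamma\ell}. \tag{7}$$
As $\gamma\ell\ge25$, inequality (5) applies throughout this period. For $k=0$ all degrees are zero, so $\lambda_{s+\ell}\le m^{-\ell}$, a contradiction. Now let $k\ge1$.

*One degree scale.* Let $\ell_0<j\le\ell$ and $\pi'=\pi[t,j]$. Since $j\le h+d-1$, we have $n\,m^{d-j}\ge1$. By (7),
$$c(\pi')\le n\,m^{-(2k+1)\gamma\ell}+n\,m^{d+2-j}\le n\,m^{-2k\gamma(j+1)}.$$
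The last inequality uses $2k\gamma\le\frac12$, $\gamma\ell\ge25$ and $j\ge100d$. The outputs of $\pi'$ have dimension $k-1$ and $\deg_t\le m^{j+1}$. By induction,
$$\lambda_{t'}(\pi')\le m^{-\gamma j}\qquad\text{for }t'=t+D_{k-1}(j+1). \tag{8}$$

Let $j'\ge j-\gamma j/2$. Suppose that item 1 of $\pi'$ yields a flat $A$ with $\deg_t(A)\le m^j$ and $\deg_{t'}(A)>m^{j'}$.

- Item 2 finds a crossing sample with probability at least $1-e^{-\deg_t(A)/m^j}\ge\deg_t(A)/(2m^j)$.
- This sample still crosses $A$ in $\Theta_{t'}$ with probability $\deg_{t'}(A)/\deg_t(A)$.
- The count in item 3 has mean at most $2m$, so it is at most $4m$ with probability at least $\frac12$.

So the output meets $\Theta_{t'}$ with probability at least $m^{j'-j}/4$. Item 1 yields such an $A$ with probability at least $(\tau_{t'}(j')-\tau_t(j))/\lambda_t$. Comparing with (8) gives
$$\tau_{t'}(j')\le\tau_t(j)+4m^{-\gamma j/2}\lambda_t. \tag{9}$$

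*All scales together.* Put $E=8D_{k-1}/\gamma$, so that $D_k=5E$. Start from $j=\ell$, and repeatedly replace $j$ by $\max\{\ell_0,\,j-\lfloor\gamma j/2\rfloor\}$ until $\ell_0$ is reached. Apply (9) along this sequence in consecutive time intervals, the last of which ends at a given time $t\ge s+E\ell$.

The values of $j$ above $\ell_0$ decrease geometrically, with ratio at most $1-\gamma/4$. Hence the interval for $j$ starts no earlier than $t-Ej$. Also, $\tau(\ell)=0$ from time $s$ on. With (5), we obtain
$$\lambda_{t+1}\le\frac{\lambda_t}{m}+\sum_{j=\ell_0}^{\ell}4m^{-\gamma j/2}\lambda_{t-Ej}. \tag{10}$$

Let $\eta=\gamma/(4E)$ and $U_t=m^{-\eta(t-s-E\ell)}$. For $t\le s+E\ell$ we have $\lambda_t\le1\le U_t$. If $\lambda\le U$ up to a time $t\ge s+E\ell$, then (10) gives
$$\lambda_{t+1}\le U_t\Big(\frac1m+\sum_{j\ge\ell_0}4m^{-\gamma j/4}\Big)\le\frac{2U_t}{m}\le U_{t+1}.$$
At $t=s+5E\ell$ we get $\lambda_t\le m^{-\gamma\ell}$, a contradiction. ∎

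### Proof of Lemma 7

Let $Y_t$ be the state and $X_{t+1}$ the next element. By the chain rule and data processing, the Kullback–Leibler divergence between the two laws of the state grows in one step by at most $I(X_{t+1};Y_t)$, computed without replacement. This is zero for $t=0$.

For $t\ge1$, put $p=t/n\le\frac12$. Let $p_x$ be the probability, given $Y_t$, that $x$ has been read. Given $Y_t$, the next element is $x$ with probability $(1-p_x)/(n-t)$. Bounding divergence by $\chi^2$ and then using Pinsker's inequality gives
$$I(X_{t+1};Y_t)\le\frac4n\,\mathbb E\sum_x(p_x-p)^2\le\frac2n\,\mathbb E\sum_x\mathrm{KL}(p_x\|p).$$

The last sum is at most the divergence of the conditional law of the set read so far from the product Bernoulli$(p)$ law. The mean of that divergence is at most
$$S_t-\ln\Pr[\mathrm{Bin}(n,p)=t]\le S_t+\ln(n+1),$$
because $t$ is the mode. Sum over $t$ and apply Pinsker's inequality again. ∎

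### Proof of Theorem 8

Let $m^e$ bound the number of tests in a round, where $e=e(d)$. Let $\kappa$ be the largest power of two that is at most $n/m^{2e+9}$. Algorithm 1 then uses at most $m^{e'}$ words, for a constant $e'$ that we may take as large as needed.

Set $m=\lfloor M^{1/e'}\rfloor$, and choose $c_d$ so that $m\ge\log^{2d+4}n$. Since $n\ge m^{e'}$, a large $e'$ ensures that $h\ge\ell_0$, that $\kappa\ge2$, and that at most $n$ tests are run. There are $O(h)=O(\log n/\log M)$ rounds, each with $O(1)$ passes.

Consider independent draws first, and assume the event of Lemma 5. If the algorithm never stopped, Lemma 6 would apply to the root source with $k=d$, $s=0$ and $\ell=h$, and give $\lambda_{D_dh}<1$. But $\mathbb R^d$ meets every safe region. So the algorithm stops and returns $w^*$.

For the shuffled file, we apply Lemma 7 to a machine that has the data set built in and reads only the indices of the draws. This machine simulates all other passes for free, because their results do not depend on the order. Pad each batch of draws to a predetermined length. Once the algorithm stops, the machine keeps only whether the answer is correct.

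- While sampling flats, its state consists of the indices defining the cuts and flats, and counters. This is $O(m^4)$ bits. These phases make at most $n/m^6$ draws in total.
- During the tests, its state has $O(m^{e+5})$ bits, by Lemma 3. These phases make $O(m^{e+2}\kappa)$ draws in total.

Fewer than $n/2$ draws are made, and the sum in Lemma 7 is $O(n/m^2)$. The success probability therefore changes by $O(1/m)$. ∎

### Proof of Theorem 9

Some set $B$ of at most $d$ constraints has the same unique optimum $w^*$. We use the pool, the weights and the set $\mathcal Z$ from the proof of Lemma 3, now with $d$ blocks of $d\lceil\log n\rceil+1$ steps. Let $T$ be the number of steps and $s=\Theta(Td\log n)$.

A step makes $s\kappa$ draws and accepts them as before. It finds the minimum-norm point $w_t$ satisfying the accepted constraints and those in $\mathcal Z$. It then doubles the weights of the pool constraints that $w_t$ violates.

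A fixed set of weight more than $n/T$ contains no accepted sample with probability at most $e^{-s/T}$. There are $n^{O(d)}$ possible sets of violators. So, with probability $1-O(1/n)$, every step adds weight at most $n/T$ and accepts $O(s)$ samples, and $|\mathcal Z|\le2n/\kappa$.

We always have $\|w_t\|\le\|w^*\|$. If $w_t\ne w^*$, then $w_t$ violates a member of $B\setminus\mathcal Z$. Each weight is doubled at most $\log n$ times. So every block either finds $w^*$ or retires a new member of $B$. After $d$ blocks, $w^*$ is one of the $w_t$ or the solution for $\mathcal Z$. All of these solve relaxations, so the one of largest norm is $w^*$.

The collection after a block reads the next $n$ samples cyclically, and ends where the next block's draws begin. Thus $d+1$ passes suffice.

In Lemma 7, the state has $O(Ts\log n)$ bits and there are $Ts\kappa$ draws. A choice $\kappa=n/\mathrm{poly}(d,\log n)$ makes the error $O(1/\log n)$. If this would give $\kappa<2$, we store all the data. ∎

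### Proof of Theorem 10

Let $N$ be a power of two in $[S^5,2S^5)$. In this proof, put $h=\lfloor\log_N(n/16)\rfloor$. By taking $c$ small, we may assume that $h$ exceeds any given constant. We rule out $p\le h/40$ passes.

*The instance.* Take a complete $N$-ary tree of depth $h$. Give node $k\in\{0,\dots,N^s-1\}$ at depth $s<h$ an independent uniform pointer $g_{s,k}\in\{0,\dots,N-1\}$. The pointers define a path by $k_0=0$ and $k_{s+1}=Nk_s+g_{s,k_s}$.

Put $\omega_s=(3N)^{h-s}$ and $W=1+N\sum_{s<h}\omega_{s+1}$, and define
$$\begin{aligned}f(x)={}&\sum_{s<h}\sum_k\omega_{s+1}\Big((N-g_{s,k})\big[x-\tfrac{k}{N^s}\big]_++(N+g_{s,k})\big[x-\tfrac{k+1}{N^s}\big]_+\Big)\\&+\sum_{k=0}^{N^h}\big[x-\tfrac k{N^h}\big]_++W[2-x]_+.\end{aligned}$$

Just to the right of $x^*=k_h/N^h$, depth $s$ contributes the slope
$$\omega_{s+1}(2Nk_s+N-g_{s,k_s})=\omega_sk_s-\omega_{s+1}k_{s+1}+N\omega_{s+1}.$$
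These sum to $W-1-k_h$, and the remaining terms contribute $k_h+1-W$. So the right slope of $f$ at $x^*$ is $0$, and its left slope is at most $-1$. Since $0\le x^*<1$, the point $x^*$ minimizes $\frac12x^2+f(x)$.

The function $f$ has $n'\le n/8$ terms of the form $[b-ax]_+$, each with $|b|\le2W$. Let $C$ be a power of two in $[2/n,4/n)$. Let $\eta$ be the largest power of two with $\eta^2\le C/(2W)$. Replace each term by a sample with
$$y_ix_i=(1-\eta^2b/C,\ \eta a/C).$$
Add $n-n'$ samples with $y_ix_i=(1,0)$, and set any further coordinates to zero. All entries have $O(\log n)$ bits.

At $w=(1,\eta x)$, the loss of a replacement sample is $\eta^2[b-ax]_+$. The optimal multipliers for $x^*$ therefore satisfy the second coordinate of (2) at $(1,\eta x^*)$. They contribute a number in $[0,2Cn']\subseteq[0,1]$ to the first coordinate. The added samples lie on the margin and can supply the rest, since $C(n-n')\ge1$. Hence $w^*=(1,\eta x^*)$, which determines the path.

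*Two players.* Generate the order from independent uniform arrival times in $[0,1]$. Make these times and the algorithm's coins public. Alice reads the samples that arrive before time $\frac12$, and Bob reads the rest. Passing the memory between them gives $2p$ messages of $S$ bits, the last of which determines the output.

Each pointer affects two samples. If both go to the same player, that player *owns* the node. Otherwise we make the pointer public. Given the public information, the two players' pointers are independent and uniform.

Define a *frontier*, initially at the root. Before each message, move it along the path until it is at a leaf or at a node owned by the listener.

Along the path, the nodes are independently owned by Alice, owned by Bob, or public, with probabilities $\frac14,\frac14,\frac12$. Each of $\lfloor h/2\rfloor$ disjoint consecutive pairs has the pattern (Bob, Alice) with probability $1/16$. For large $h$, there are at least $h/40\ge p$ such pairs with probability at least $0.9$. In that case the final frontier is an owned node.

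*A lazy transcript.* Fix the public information and let $Y$ be the path. Given $Y$ and the earlier messages, the next message can be generated by sampling the speaker's pointers uniformly, subject to $Y$ and to the speaker's own earlier messages. This is the rectangle property of protocols.

Define a *lazy* process that imposes only the part of $Y$ up to the frontier. It sends a fixed message if its conditions are inconsistent. Given the frontier, the lazy transcript is independent of the rest of $Y$. The lazy process thus identifies the path with probability at most $0.1+1/N$. It remains to compare the two processes.

*One message.* Suppose the frontier is not a leaf, since otherwise the two message laws agree. Let $\mu$ be the uniform law of the speaker's pointers given the path up to the frontier. Let $\mu_Y$ be their law given all of $Y$.

For any set $A'$ of speaker inputs with $\mu(A')>0$, we claim
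$$\mathbb E_Y|\mu_Y(A')-\mu(A')|\le\mu(A')\sqrt{2\ln(1/\mu(A'))/N}. \tag{11}$$
By Bayes' rule, the left side is $\mu(A')$ times the $\ell_1$ distance between the laws of $Y$ with and without conditioning on $A'$. The listener's pointer at the frontier chooses uniformly among $N$ disjoint subtrees. The speaker's pointers in these subtrees are independent under $\mu$. So their divergences from uniform under $\mu(\cdot\mid A')$ sum to at most $\ln(1/\mu(A'))$. Pinsker's inequality and concavity now give (11).

Let $A$ be the set of speaker inputs consistent with the earlier messages. Split it into sets $A_z$ according to the next message $z$. The total variation distance between the real and lazy message laws is at most
$$\sum_z|\mu_Y(A_z)-\mu(A_z)|/\mu(A).$$
If $\mu(A)\ge2^{-4pS}$, then (11) and Jensen's inequality bound its mean over $Y$ by
$$\sqrt{2\ln2\cdot(4p+1)S/N}\le\sqrt{7pS/N}.$$

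In the real process, given the frontier, a transcript has probability at most its $\mu(A)$. There are at most $2^{2pS}$ transcripts, so $\mu(A)<2^{-4pS}$ has probability at most $2^{-2pS}$.

*All messages.* Couple the two processes message by message, with the same $Y$. Bound the probability of a small $\mu(A)$ in the real process. Bound the remaining disagreements in the lazy process, where $Y$ has the law used in (11). The processes differ with probability at most
$$2p\big(2^{-2pS}+\sqrt{7pS/N}\big)=o(1),$$
since $p\le S$ and $N\ge S^5$. The algorithm therefore succeeds with probability at most $0.1+o(1)<2/3$. ∎
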